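# Lower Bounds for Carathéodory Sampling with Deterministic Local Recombination Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carathéodory gradient descent replaces a data set by a few weighted points with the same mean gradient, and takes up to $J$ steps on them before recombining. We ask how fast it can converge under the best rule for choosing the points. Let the losses be convex and $\ell$-smooth, let their mean be $c$-smooth, and let the step size satisfy $\gamma\ell\le1$ and $\gamma cJ\le1/2$, with $J\ge2$.

Consider any deterministic rule that sees unselected losses only near the recombination points, and whose number of atoms is bounded independently of the data size. Its worst-case error after $k$ recombinations, over all dimensions and at fixed initial distance, has exact order $k^{-\alpha}$ for an explicit $\alpha<1$. For $\gamma=1/\ell$ the exponent is $2\sqrt J/(J+1)$. In particular, the $O(1/k)$ rate stated by Cosentino, Oberhauser and Abate fails, and matching Hessians does not restore it.

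If all $J$ steps are taken, two rules with $n+1$ atoms in dimension $n$ do attain the optimal order $1/(\gamma Jk)$. One is random and unbiased, and attains it in expectation. The other is deterministic and reads the losses at one further point.

## 1 Introduction

We consider the minimization of an empirical risk
$$f(\theta)=\frac1N\sum_{i=1}^N L_i(\theta),\qquad \theta\in\mathbb R^n,$$
with smooth convex losses. Gradient descent (GD) with a small enough step size $\gamma$ has error at most $R^2/(2\gamma j)$ after $j$ steps, where $R=\|\theta_0-\theta^\star\|$ is the initial distance to a minimizer. Each step reads all $N$ samples.

Cosentino, Oberhauser and Abate [1] proposed Carathéodory gradient descent (CaGD) to reduce this cost. A *recombination* finds a probability measure on $n+1$ samples whose mean gradient at the current point is $\nabla f$. The method descends on this reduced measure for at most $J$ steps and then recombines. For any choice of the reduced measures, [1, Theorem 4] states the error bound
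$$\frac{JR^2}{2\gamma j}\qquad\text{after $j$ steps.}\tag{1}$$
There are usually many reduced measures to choose from, and [1] also suggests matching second derivatives. We determine what such choices can achieve.

### 1.1 Related Literature

Algorithms for recombination are given in [2, 3, 4]. Approximate gradient matching is used for data selection [5], and [6] reports a negative empirical result for it. We know of no earlier lower bound that applies to a whole class of recombination rules.

For a quadratic loss, several gradient steps amount to one preconditioned step [7]. For general losses, analyses of local steps typically rely on non-sharp drift estimates [8]. We identify the set of reachable points exactly.

This links CaGD to GD with relative gradient errors. That model is studied in [9] under strong convexity, in [10] for the gradient norm, and in [11] for oracle lower bounds. There an adversary chooses the error freely. In CaGD the gradient is exact at each recombination, and the algorithm chooses its samples after inspecting all of them. Errors must therefore come from fixed convex losses that the algorithm itself selects.

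Woodworth and Srebro [12] separate deterministic from randomized methods for smooth finite sums through the dependence on $N$. Our separation concerns the exponent of the rate. We use resisting oracles [13], smoothed maxima of affine functions [14], and the inequalities behind performance estimation [15, 16].

### 1.2 Contribution

Let each loss be convex and $\ell$-smooth, and let $f$ be $c$-smooth with $c\le\ell$. The setting of [1] is $c=\ell$. For $\gamma\ell\le1$ and $J\ge2$, put
$$t=\gamma J,\qquad q=\frac{1-(1-\gamma\ell)^J}{\ell},\qquad \alpha=\frac{2\sqrt{tq}}{t+q}<1.\tag{2}$$
A deterministic rule is *local* if it sees the losses it has not yet selected only near the recombination points. For $\gamma cJ\le1/2$ we prove the following.

1. **Every rule** gives error $O(k^{-\alpha})$ after $k$ recombinations. The key step shows that, from a given point and gradient, GD reaches the same set of points on smooth convex functions as on convex quadratics.
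2. **Every deterministic local rule** has worst-case error $\Omega(k^{-\alpha})$ in dimension $2k+3$, provided its number of atoms is bounded independently of $N$. The rule may use derivatives of all orders and remember everything it has seen.
3. **One extra loss value per sample, or unbiased randomization,** gives error $O(R^2/(\gamma Jk))$ with $n+1$ atoms, when all $J$ steps are taken. The randomized bound holds in expectation. This removes the factor $J$ from (1), and no rule has a better order.

For example, let $\gamma=1/\ell$, $J=100$ and $\ell\ge200c$. Accuracy $\varepsilon$ then takes $\Theta(\varepsilon^{-5.05})$ recombinations in the worst case for every rule in item 2, and $\Theta(\varepsilon^{-1})$ for the two rules in item 3.

### 1.3 Outline

Section 2 defines the algorithm and the rules. Section 3 proves the upper bound and Section 4 the matching lower bound. Section 5 gives the two rules that recover the rate of GD.

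## 2 Recombination Rules

A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Throughout, the $L_i$ are convex and $\ell$-smooth, $f$ is $c$-smooth with $0<c\le\ell$, the minimum $f^\star=f(\theta^\star)$ is attained, and $0<\gamma\le1/\ell$. A convex $1$-smooth function $F$ satisfies [19, Theorem 2.1.5]
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\|\nabla F(x)-\nabla F(y)\|^2.\tag{3}$$

**Reduced measures.** For a weight vector $w$, write $L_w=\sum_iw_iL_i$. The polytope
$$\mathcal P(\theta)=\Big\{w\ge0:\ \sum_iw_i=1,\ \nabla L_w(\theta)=\nabla f(\theta)\Big\}$$
contains the uniform vector. Its vertices have at most $n+1$ nonzero entries, which is Carathéodory's theorem. A *rule with $m$ atoms* selects an element of $\mathcal P(\theta)$ with at most $m$ nonzero entries.

**Algorithm 1 (CaGD).** For each *phase* $k=0,1,\dots$:

1. Compute $g=\nabla f(\theta_k)$, and let the rule select $w_k\in\mathcal P(\theta_k)$.
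2. Set $y_0=\theta_k$ and $y_{j+1}=y_j-\gamma\nabla L_{w_k}(y_j)$.
3. Track the control statistic $\Delta_j=\langle g,y_j-\theta_k\rangle+\frac c2\|y_j-\theta_k\|^2$.
4. Set $\theta_{k+1}=y_\tau$, where $\tau\le J$ is maximal with $\Delta_0>\dots>\Delta_\tau$.

This is the method described in [1, Section 3], with $J=\operatorname{it\_max\_Ca}$. If $g=0$, the iterates stay at a minimizer. Otherwise $\tau\ge1$. We also consider the *fixed-length version*, which always takes $\tau=J$.

**Local rules.** A deterministic rule is *local* if, besides the parameters of the problem and algorithm, $w_k$ depends only on

- the points $\theta_0,\dots,\theta_k$;
- the germs of all $L_i$ at these points, that is, their restrictions to arbitrarily small neighbourhoods;
- the entire functions $L_i$ selected in phases $0,\dots,k-1$.

Any deterministic recombination algorithm applied to the current values, gradients or higher derivatives is a local rule.

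## 3 Convergence Rate for Arbitrary Rules

### 3.1 One phase

We allow strong convexity in the next theorem, since the proof is no longer. Afterwards we only use $\mu=0$, for which $t_j=\gamma j$, $t_J=t$ and $q_J=q$.

**Theorem 1.** *Let $L$ be $\mu$-strongly convex and $\ell$-smooth, with $0\le\mu<\ell$ and $0<\gamma\le1/\ell$. Put*
$$t_j=\gamma\sum_{i=0}^{j-1}(1-\gamma\mu)^i,\qquad q_j=\gamma\sum_{i=0}^{j-1}(1-\gamma\ell)^i.$$
*If $y_{j+1}=y_j-\gamma\nabla L(y_j)$ and $g=\nabla L(y_0)$, then for all $j\ge1$*
$$\Big\|y_j-y_0+\frac{t_j+q_j}2\,g\Big\|\le\frac{t_j-q_j}2\,\|g\|.\tag{4}$$
*Every point of this ball is reached on some quadratic in the same class.*

*Proof.* Normalize $\ell=1$ and $y_0=0$, and put $b=-g$. The function
$$h(y)=\frac{L(y)-L(0)+\langle b,y\rangle-\frac\mu2\|y\|^2}{1-\mu}$$
is convex and $1$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Define
$$p_j=\nabla h(y_j),\qquad z_j=y_j-p_j,\qquad D_j=\langle p_j,y_j\rangle-h(y_j)-\tfrac12\|p_j\|^2.$$
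Applying (3) to the pairs $(0,y_j)$, $(y_j,0)$ and $(y_j,y_{j+1})$ gives
$$0\le D_j\le\langle p_j,z_j\rangle,\qquad D_{j+1}\ge D_j+\langle z_j,p_{j+1}-p_j\rangle.\tag{5}$$

The numbers $Q_j=t_j-q_j$ satisfy $Q_1=0$ and
$$Q_{j+1}=(1-\gamma\mu)Q_j+\gamma(1-\mu)q_j=(1-\gamma)Q_j+\gamma(1-\mu)t_j.$$
For $j\ge1$ put $u_j=\gamma(1-\mu)/Q_{j+1}$, $\lambda_j=1-u_jq_j$ and $s_j=t_{j-1}/t_j$. The second recursion gives $u_jt_j\le1$. Unrolling the first gives $Q_{j+1}\le(1-\mu)q_jt_j$, since $q_j$ is nondecreasing. Hence $u_jq_j\ge\gamma/t_j\ge1-s_j$, and
$$0\le1-u_jt_j\le\lambda_j,\qquad Q_j/t_j\le\lambda_j\le s_j\le s_{j+1}.\tag{6}$$

Starting from $r_1=0$, define
$$\sigma_j=b-r_j,\qquad \epsilon_j=p_j-q_jr_j,\qquad r_{j+1}=r_j+u_j\epsilon_j.$$
Since $y_{j+1}=(1-\gamma\mu)y_j+\gamma b-\gamma(1-\mu)p_j$, induction gives $y_j=t_jb-Q_jr_j$. Thus $z_j=t_j\sigma_j-\epsilon_j$. We claim that
$$\langle r_j,\sigma_j\rangle\ge0,\qquad D_j\ge s\big(t_j\langle\sigma_j,\epsilon_j\rangle-\tfrac12\|\epsilon_j\|^2\big)\quad\text{for all }s\in[0,s_j].\tag{7}$$
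The first inequality says that $\|r_j-b/2\|\le\|b\|/2$, which implies (4).

The claim holds for $j=1$, because $r_1=0$ and $s_1=0$. Assume it for $j$. Drop the index $j$, mark index $j+1$ by a prime, and write $S=\langle\sigma,\epsilon\rangle$ and $E=\|\epsilon\|^2$. Expanding both sides shows that
$$\langle r',\sigma'\rangle=(1-ut)\langle r,\sigma\rangle+\frac uq\big(\langle p,z\rangle-QS+\lambda E\big).$$
By (5), (6) and (7) with $s=Q/t$, we have $\langle p,z\rangle\ge D\ge QS-\lambda E/2$. So $\langle r',\sigma'\rangle\ge0$.

Next, $p'=\frac{q'}q(p-\lambda\epsilon)+\epsilon'$ and $\langle z,\epsilon\rangle=tS-E$. Using (5), $q'\ge q$, and then (7) with $s=\lambda$, we get
$$D'\ge\frac{q'}q\big(D-\lambda(tS-E)\big)+\langle z,\epsilon'\rangle\ge\frac\lambda2E+\langle z,\epsilon'\rangle.$$
Since $z=t\sigma'-(1-ut)\epsilon$, (6) gives $\langle z,\epsilon'\rangle\ge tS'-\frac\lambda2(E+E')$. Therefore
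$$D'\ge tS'-\tfrac\lambda2E'\ge s_{j+1}\big(t'S'-\tfrac12E'\big).$$
Together with $D'\ge0$, this proves (7) for $j+1$.

For the last assertion, take any $r$ with $r\perp b-r$. Let the Hessian have eigenvalue $\mu$ on $r^\perp$ and an eigenvalue in $[\mu,1]$ along $r$. As this eigenvalue varies, $y_j$ covers the segment from $t_jb$ to $t_jb-Q_jr$. These segments fill the ball. ∎

If $\gamma\ell J\le1/2$, the two versions of CaGD coincide. Indeed,
$$\Delta_{j+1}-\Delta_j=-\gamma\Big\langle\nabla L_{w_k}(y_j),\ g+c\Big(\frac{y_j+y_{j+1}}2-\theta_k\Big)\Big\rangle.$$
By (4), for $j<J$ both vectors lie within $\|g\|/2$ of $g$. Their inner product is therefore positive when $g\ne0$.

### 3.2 Many phases

**Theorem 2.** *Let $J\ge2$ and $\gamma cJ\le1/2$. For either version of CaGD and any choice of the reduced measures,*
$$f(\theta_k)-f^\star\le\frac{13\,cR^2}{\alpha^2\,(1+\gamma ck)^{\alpha}}.$$

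*Proof.* Normalize $c=1$, $\theta^\star=0$ and $f^\star=0$. Write $f_k=f(\theta_k)$ and $g_k=\nabla f(\theta_k)$. The ratio $q_j/t_j$ is nonincreasing, so Theorem 1 with $h_k=(t_\tau+q_\tau)/2$ gives
$$\theta_{k+1}=\theta_k+h_kv_k,\qquad\gamma\le h_k\le\tfrac12,\qquad\|v_k+g_k\|^2\le(1-\alpha^2)\|g_k\|^2.$$
Drop the index $k$ and mark $k+1$ by a prime. The last inequality reads $\|v\|^2+\alpha^2\|g\|^2\le-2\langle g,v\rangle$. Together with smoothness, it implies
$$\|v+\alpha g\|^2\le-2(1-\alpha)\langle g,v\rangle,\qquad f-f'\ge\tfrac12\alpha^2h\|g\|^2.\tag{8}$$

Put $s_k=\sum_{i<k}h_i$ and $\Lambda=1+1/\alpha+s$, and define
$$W=\tfrac12\|\theta\|^2+\Lambda f,\qquad U=\tfrac12\alpha\Lambda\|g\|^2-(1-\alpha)\langle g,\theta\rangle,\qquad V=W+U.$$
Since $U\ge-\|\theta\|^2/(2\alpha\Lambda)\ge-W/(\alpha\Lambda)$, we have
$$f\le W/\Lambda\le V/(1+s).\tag{9}$$

Let $u=g'-g$ and $\zeta=v+\alpha g-(1-\alpha)\theta/\Lambda$. From (8) and $\langle g,\theta\rangle\ge f$, completing the square gives
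$$\langle\theta,v\rangle+\Lambda\langle g,v\rangle\le-\alpha f+\frac{1-\alpha}{2\Lambda}\|\theta\|^2-\frac{\Lambda\|\zeta\|^2}{2(1-\alpha)}.$$
Also $f'\le f$ and $f'-f\le h\langle g+u,v\rangle$. Hence
$$W'-W\le\frac{(1-\alpha)h}{\Lambda}W-\frac{\Lambda h\|\zeta\|^2}{2(1-\alpha)}+\Lambda h\langle u,v\rangle+\frac{h^2}2\|v\|^2.$$
Direct expansion gives
$$U'-U=\Lambda\langle\zeta-v,u\rangle+\frac{\alpha\Lambda}2\|u\|^2+\frac{\alpha h}2\|g'\|^2-(1-\alpha)h\langle g',v\rangle.$$

Add the last two displays. By (3), $h\langle u,v\rangle\ge\|u\|^2$. After maximizing over $\zeta$, the terms containing $u$ or $\zeta$ sum to at most
$$\Lambda\Big(\frac{1-\alpha}{2h}-\frac{1-h}h+\frac\alpha2\Big)\|u\|^2\le0.$$
Since $\|v\|,\|g'\|\le2\|g\|$, the remaining terms and (9) give
$$V'\le\Big(1+\frac{(1-\alpha)h}{1+s}\Big)V+5h\|g\|^2.$$
We have $V_0\le2.5R^2/\alpha^2$, and (8) gives $\sum_k5h_k\|g_k\|^2\le5R^2/\alpha^2$. Finally, $\sum_{i<k}h_i/(1+s_i)\le\frac12+\log(1+s_k)$. Thus $V_k\le13\alpha^{-2}R^2(1+s_k)^{1-\alpha}$, and we conclude by (9) and $s_k\ge\gamma k$. ∎

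## 4 A Lower Bound for Deterministic Local Rules

We build a slowly descending path, and then losses that steer CaGD along it while looking identical at the recombination points seen so far. In the constructions we normalize $\ell=1$ and put $\lambda=2/c\ge2$. We assume $J\ge2$, and that $\gamma cJ\le1$ or $\gamma<1$.

### 4.1 A model phase

Split a nonzero gradient as $-g=\sigma+r$, with $\sigma\perp r$ and $\|\sigma\|^2=\xi\|g\|^2$, where $0<\xi<1$. The *model phase* has displacements $t_j\sigma+q_jr$. Its control statistic is
$$\Delta_j=\frac{\|g\|^2}{2c}\Big(\xi(1-ct_j)^2+(1-\xi)(1-cq_j)^2-1\Big).$$
We fix $\xi$ so that $\Delta_0>\dots>\Delta_J$. If $\gamma cJ\le1$, every $\xi$ works, and we take $\xi=q/(t+q)$. Otherwise $\gamma<1$, so $q_j$ is strictly increasing and any small enough $\xi$ works.

The final displacement $d=t\sigma+qr$ has length $\rho\|g\|$ and makes an angle $\phi\in(0,\pi/2)$ with $-g$, where
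$$\rho^2=t^2\xi+q^2(1-\xi),\qquad\beta:=\cos\phi=\frac{t\xi+q(1-\xi)}\rho.$$
From $0<q<t$ we get
$$\rho>q,\qquad\sqrt\xi<\beta<1.\tag{10}$$
If $\gamma cJ\le1$, then $\beta=\alpha$.

Conversely, any $d$ with this length and angle ends a model phase. Its splitting is $\sigma=(d+qg)/(t-q)$ and $r=-g-\sigma$.

### 4.2 A reference path

**Lemma 3.** *There are vectors $p_k,g_k$ $(k\ge0)$ and a unit vector $\mathbf e$ in a Hilbert space with the following properties. Put $g_{-1}=0$ and*
$$x_k=p_k+\lambda g_k,\qquad\bar p_k=x_k-g_k,\qquad F_k=\langle g_k,p_k\rangle.$$

- *(a) $x_{k+1}-x_k$ ends a model phase for $g_k$, with splitting $-g_k=\sigma_k+r_k$.*
- *(b) $\langle g_k,\mathbf e\rangle=0<\langle\sigma_k,\mathbf e\rangle$.*
- *(c) $\langle g_k-g_l,p_k\rangle>0$ for all $l\ge-1$ with $l\ne k$.*
- *(d) $\|g_k\|$ is decreasing, and $\|\sigma_k\|\,\|\bar p_k-\bar p_l\|<F_l-F_k$ for $0\le l<k$.*
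- *(e) $\langle g_k-g_l,p_k+s\sigma_k\rangle\ge0$ for $-1\le l<k$ and $0\le s\le t$.*
- *(f) $\|x_0\|\le2$, $F_k\ge C(k+1)^{-\beta}$ and $\|x_k\|\ge C(k+1)^{(1-\beta)/2}$, where $C>0$ depends only on $\gamma,c,J$.*

*Proof.* We work in $L^2(\mathbb R)\oplus\mathbb R\mathbf e$. Let $z(u)$ be the function $v\mapsto(2/\pi)^{1/4}e^{-(v-u)^2}$, so that $\langle z(u),z(u')\rangle=e^{-(u-u')^2/2}$. At each $u$, the vectors $z$ and $\dot z$ are orthonormal, $\langle\ddot z,z\rangle=-1$ and $\langle\ddot z,\dot z\rangle=0$. Put
$$a=\tan(\phi/2),\quad\nu=a+1/a,\quad P(u)=e^{au}z(u),\quad G(u)=e^{-u/a}\big(az(u)-\dot z(u)\big).$$
Then $\beta=(1-a^2)/(1+a^2)$, and $\dot P(0)=az+\dot z$ makes the angle $\phi$ with $-G(0)$.

We take
$$g_k=\varepsilon G(u_k),\qquad p_k=P(u_k)+\zeta_k\mathbf e,$$
for a small $\varepsilon>0$ and increasing sequences with $u_0=\zeta_0=0$. The choice of $\varepsilon$ and all implied constants depend only on $\gamma,c,J$.

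Translation is unitary on $L^2(\mathbb R)$. At step $k$ we translate by $-u_k$ and multiply all vectors by $e^{-au_k}$. This maps $P(u_k+u)$ to $P(u)$ and $\varepsilon G(u_k+u)$ to $\eta G(u)$, where $\eta=\varepsilon e^{-\nu u_k}\le\varepsilon$. We call this the frame of step $k$.

*Proof of (a) and (b).* In this frame, increasing the parameter by $\delta$ gives the displacement
$$\chi=P(\delta)-P(0)+\lambda\eta\big(G(\delta)-G(0)\big).$$
Its component along $-g_k$ is the required one when $-\langle\chi,G(0)\rangle=\rho\eta(1-a^2)$. By the implicit function theorem, this equation has a solution $\delta=\rho\eta+O(\eta^2)$. Set $u_{k+1}=u_k+\delta$.

We check that $\chi$ makes an angle strictly less than $\phi$ with $-G(0)$. The function
$$\Phi(v)=-\langle v,G(0)\rangle-\beta\|G(0)\|\,\|v\|$$
vanishes at $\dot P(0)$, where its gradient is $\frac{2a}{1+a^2}(a\dot z-z)$. The projections of $\ddot P(0)$ and $\dot G(0)$ onto $\operatorname{span}(z,\dot z)$ are $(a^2-1)z+2a\dot z$ and $\nu\dot z$. Both have inner product $1+a^2$ with $a\dot z-z$. Hence
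$$\Phi(\chi/\delta)=2a(\delta/2+\lambda\eta)+O(\eta^2)>0.$$
So $\chi$ is strictly shorter than the required displacement. Adding a positive multiple of $\mathbf e$ corrects both its length and its angle. This defines $\zeta_{k+1}>\zeta_k$ and proves (a) and (b).

*Proof of (c).* For $u\ne0$,
$$\langle G(u),P(0)\rangle=(a+u)e^{-u/a}e^{-u^2/2}<a=\langle G(0),P(0)\rangle,\tag{11}$$
because $1+u/a<e^{u/a}$. The case $l=-1$ follows from $a>0$.

*Proof of (f).* We have $e^{\nu u_{k+1}}-e^{\nu u_k}=\nu\rho\varepsilon(1+O(\varepsilon))$. For fixed $\varepsilon$, the quantity $e^{\nu u_k}$ is therefore of order $k+1$. Now use
$$F_k=\varepsilon a\,e^{-\beta\nu u_k},\qquad\|x_k\|\ge\|p_k\|\ge e^{(1-\beta)\nu u_k/2},\qquad\|x_0\|=1+O(\varepsilon).$$

*Proof of (d).* The norm $\|g_k\|=\varepsilon\sqrt{1+a^2}\,e^{-u_k/a}$ is decreasing. The formulas for $F_i$ and $\delta$, together with (a), give
$$F_i-F_{i+1}=(1+O(\varepsilon))\rho\beta\|g_i\|^2,\qquad\|\bar p_{i+1}-\bar p_i\|=(1+O(\varepsilon))\rho\|g_i\|.$$
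For $i<k$ we have $\|\sigma_k\|\le\sqrt\xi\,\|g_i\|$. By (10), $\|\sigma_k\|\,\|\bar p_{i+1}-\bar p_i\|<F_i-F_{i+1}$ when $\varepsilon$ is small. Sum over $l\le i<k$.

*Proof of (e).* In the frame of step $k$, the $L^2$ component of $\sigma_k$ is $\eta\bar\sigma$, where
$$\bar\sigma=\frac{\chi/\eta+qG(0)}{t-q}=\frac{\rho\dot P(0)+qG(0)}{t-q}+O(\eta).$$
For $l=-1$ we need $a+s\eta\langle G(0),\bar\sigma\rangle\ge0$, which holds for small $\varepsilon$. For $l\ge0$ it suffices to show that $X(u)+s\eta Y(u)\ge0$ for all $u>0$, where
$$X(u)=\langle G(0)-G(-u),P(0)\rangle,\qquad Y(u)=\langle G(0)-G(-u),\bar\sigma\rangle.$$
By (11), $X(u)>0$, and $X(u)\to a$ as $u\to\infty$. By (10),
$$\dot Y(0)=\nu\frac{\rho-q}{t-q}+O(\eta)$$
is bounded below by a positive constant. Since $Y(0)=0$ and $\ddot Y$ is bounded near $0$, we have $Y\ge0$ on an interval $[0,u_*]$ independent of $\eta$.

On $[u_*,\infty)$, $X$ is bounded below by a positive constant. Also $Y$ is bounded there, uniformly in $\eta$. Indeed, $\bar\sigma$ is an average of bounded combinations of $z(v),\dot z(v),\ddot z(v)$ with $0\le v\le1$. Their inner products with $G(-u)$ are $O\big((1+u)^3e^{u/a-u^2/2}\big)$. So (e) holds for small $\varepsilon$. ∎

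### 4.3 Forcing the rule onto the path

**Theorem 4.** *Let $J\ge2$, and suppose that $\gamma cJ\le1$ or $\gamma\ell<1$. There are $\beta<1$ and $C>0$, depending only on $\gamma\ell$, $\gamma c$ and $J$, for which the following holds. If $\gamma cJ\le1$, then $\beta=\alpha$.*

*Fix $K\ge1$, an integer $m$, and either version of CaGD. Fix a deterministic local rule with $m$ atoms in dimension $n=2K+3$. For all large $N$ there are nonnegative, strongly convex $C^\infty$ losses with $\nabla^2L_i\preceq\ell I$ and $\nabla^2f\preceq cI$, and a starting point with $R>0$, such that*
$$f(\theta_K)-f^\star\ge C\,cR^2K^{-\beta},\qquad\|\theta_K-\theta^\star\|\ge CR\,K^{(1-\beta)/2}.$$

*Proof.* Normalize $\ell=1$. Embed the span of $\mathbf e,p_0,g_0,\dots,p_K,g_K$ isometrically in $\mathbb R^n$, and set $\theta_0=x_0$. All limits below are for $N\to\infty$ with everything else fixed.

**Step 1: the losses.** For a maximum $\Psi$ of finitely many affine functions, its Moreau envelope is
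$$M_s\Psi(x)=\min_p\Big\{\Psi(p)+\frac{\|x-p\|^2}{2s}\Big\}.$$
It is convex and $(1/s)$-smooth, and its gradients lie in the convex hull of the slopes of $\Psi$. If $v\in\partial\Psi(p)$, then at $p+sv$ it has gradient $v$ and value $\Psi(p)+s\|v\|^2/2$.

Define the affine functions
$$A_l(p)=\langle g_l,p\rangle-\frac{\lambda-1}2\|g_l\|^2,\qquad B_k(p)=A_k(p)+\langle r_k,p-\bar p_k\rangle.$$
The slope of $B_k$ is $-\sigma_k$. For $0\le k<K$ and $\kappa\ge0$, put
$$H=M_\lambda\max_{-1\le l\le K}\langle g_l,\cdot\rangle,\qquad H_{k,\kappa}=M_1\max\{A_{-1},\dots,A_k,\,B_k-\kappa\}.$$
These functions are nonnegative, and $H(0)=0$. We will use the identity
$$(A_k-A_l)(\bar p_k+y)=\langle g_k-g_l,p_k+y\rangle+\frac{\lambda-1}2\|g_k-g_l\|^2.\tag{12}$$

**Step 2: they agree along the past path.** We have $A_k(\bar p_k)=F_k+\frac{\lambda-1}2\|g_k\|^2$. Hence Lemma 3(d) gives $B_k(\bar p_l)<A_l(\bar p_l)$ for $0\le l<k$. By Lemma 3(c) and (12), there is a radius $\omega>0$ such that:

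- $H(x)=\langle g_l,x\rangle-\frac\lambda2\|g_l\|^2$ if $\|x-x_l\|\le\omega$ and $0\le l\le K$;
- $H_{k,\kappa}(x)=H(x)$ if $\|x-x_l\|\le\omega$ for some $0\le l<k$;
- $H_{k,\kappa}(x)=H(x)$ if $\|x-x_k\|\le\min\{\omega,\kappa/\|r_k\|\}$.

**Step 3: GD on $H_{k,0}$ performs the model phase.** Let $0\le j\le J$ and $p=\bar p_k+t_j\sigma_k$. Since $r_k\perp\sigma_k$, we have $A_k(p)=B_k(p)$. Both attain the maximum, by Lemma 3(e) and (12). So the convex combination
$$(1-q_j)g_k+q_j(-\sigma_k)=g_k+q_jr_k$$
is a subgradient at $p$, and
$$\nabla H_{k,0}(x_k+t_j\sigma_k+q_jr_k)=g_k+q_jr_k.$$
It follows by induction that GD started at $x_k$ visits $x_k+t_j\sigma_k+q_jr_k$. It reaches $x_{k+1}$ after $J$ steps.

**Step 4: the adversary.** Let $\varphi_N$ be a smooth probability density supported in the ball of radius $1/N$, and put
$$\mathcal SF=(1-N^{-1/2})\,(F*\varphi_N)+\tfrac12N^{-1/2}\|\cdot\|^2.$$
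Initially every loss is $\mathcal SH$. For $k=0,\dots,K-1$, run CaGD on the current data until the rule returns $w_k$. Put
$$\kappa_k=\|r_k\|\big(\|\theta_k-x_k\|+2/N\big).$$
Replace each loss selected for the first time in phase $k$ by $\mathcal SH_{k,\kappa_k}$.

At most $Km$ losses change. All losses have Hessians between $N^{-1/2}I$ and $I$. Since $H$ is $(c/2)$-smooth, $\nabla^2f\preceq(c/2+o(1))I$. Thus every intermediate data set is admissible for large $N$.

We show by induction that $\theta_k\to x_k$ and that the replacements do not alter the past. Suppose $\theta_l\to x_l$ for all $l\le k$. By Step 2, for large $N$ the new losses agree with $\mathcal SH$ on the balls of radius $1/N$ around $\theta_0,\dots,\theta_k$. They were not selected in earlier phases. By locality, a run on the new data gives the same $\theta_0,\dots,\theta_k$ and $w_0,\dots,w_k$.

We must also control losses that the rule selects again. Let
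$$\mathcal C_k=\operatorname{conv}\big(\{0\}\cup\{g_l,-\sigma_l:0\le l<k\}\big).$$
Then $g_k\notin\mathcal C_k$. Indeed, by Lemma 3(b), a convex representation of $g_k$ cannot use any $-\sigma_l$. Lemma 3(c) excludes the remaining representations.

Write $\nabla L_i(\theta_k)=(1-N^{-1/2})v_i+N^{-1/2}\theta_k$, and let $I_k$ be the set of indices selected before phase $k$. Then $v_i\in\mathcal C_k$ for $i\in I_k$, and $v_i=g_k$ otherwise. Gradient matching becomes
$$\sum_{i\in I_k}w_{k,i}(v_i-g_k)=\frac1N\sum_{i\in I_k}(v_i-g_k).$$
The right side is $O(1/N)$. The left side has norm at least $\operatorname{dist}(g_k,\mathcal C_k)\sum_{i\in I_k}w_{k,i}$. So the total weight on $I_k$ tends to zero.

Moreover, $\kappa_k\to0$ and $|H_{k,\kappa}-H_{k,0}|\le\kappa$. Both functions are $1$-smooth, so their gradients differ by $O(\sqrt\kappa)$. Hence $\nabla L_{w_k}\to\nabla H_{k,0}$ uniformly on bounded sets, and $\nabla f(\theta_k)\to g_k$.

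By Step 3, the iterates and statistics of phase $k$ converge to those of the model phase. Its statistics decrease strictly, so all $J$ steps are accepted for large $N$. Thus $\theta_{k+1}\to x_{k+1}$, which completes the induction.

**Step 5: the error.** The final risk is $N^{-1/2}$-strongly convex. Since $\nabla H(0)=0$, we have $\|\nabla f(0)\|=O(1/N)$, so $\theta^\star\to0$. Also $f\to H$ uniformly on bounded sets. Therefore
$$R\to\|x_0\|,\qquad\|\theta_K-\theta^\star\|\to\|x_K\|,\qquad f(\theta_K)-f^\star\to H(x_K)\ge F_K.$$
Lemma 3(f) finishes the proof. ∎

### 4.4 Discussion of results

Take $c=\ell$, any $\gamma<1/c$ and any $J\ge2$. The losses in Theorem 4 satisfy the hypotheses of [1, Theorem 4], and they violate (1) for large $K$. The proof in [1] sums the decrease of $\|\theta-\theta^\star\|^2$ over the first step of each phase, and treats this sum as telescoping. That needs the other steps not to increase the distance. In Theorem 4 the distance grows polynomially.

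When $c=\ell$ and $\gamma cJ\le1/2$, we have $\alpha>0.99$, so the loss in rate is small. It becomes large when individual losses can be much more curved than their mean. For $\gamma=1/\ell$ and $2\le J\le\ell/(2c)$, the exact exponent is $2\sqrt J/(J+1)$, which can be arbitrarily close to zero.

The construction lets the dimension and the data size grow with $K$. It makes no claim about a fixed dimension, or about least-squares or logistic losses. It also does not cover the estimated Hessian, momentum or coordinate blocks used in the experiments of [1]. For a randomized algorithm such as [2], it applies to each fixed seed and gives no bound on the expected error.

## 5 Recovering the Rate of Gradient Descent

We now drop either determinism or locality.

- An **unbiased rule** draws $w_k\in\mathcal P(\theta_k)$ so that its conditional mean, given the past, is the uniform vector.
- A **look-ahead rule** evaluates the losses at $\tilde\theta_k=\theta_k-t\nabla f(\theta_k)$. It chooses $w_k\in\mathcal P(\theta_k)$ with
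$$L_{w_k}(\tilde\theta_k)-L_{w_k}(\theta_k)\le f(\tilde\theta_k)-f(\theta_k).\tag{13}$$

Both exist with $n+1$ atoms. For the first, write the uniform vector as a convex combination of vertices of $\mathcal P(\theta_k)$ and draw one. For the second, minimize the left side of (13) over the vertices.

Each step of the usual Carathéodory elimination moves to one endpoint of a segment in $\mathcal P(\theta_k)$. Choosing the endpoint at random with mean-zero displacement, as in the cube method [18], gives an unbiased rule. Choosing an endpoint that does not increase the left side of (13) gives a look-ahead rule.

**Theorem 5.** *Let $\gamma cJ\le1/2$, and run the fixed-length version of CaGD. For every $k\ge1$,*
$$\mathbb E f(\theta_k)-f^\star\le\frac{R^2}{\gamma Jk}\quad\text{with an unbiased rule,}$$
$$f(\theta_k)-f^\star\le\frac{3R^2}{\gamma Jk}\quad\text{with a look-ahead rule.}$$
*If $\gamma\ell J\le1/2$, the same bounds hold with the control statistic.*

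*Proof.* The last assertion follows from Section 3.1. Normalize $c=1$, $\theta^\star=0$ and $f^\star=0$, so that $t\le1/2$. We use the prime notation of Theorem 2 and put $d=\theta'-\theta$.

*Unbiased rule.* The ball (4) lies in the ball whose diameter joins $0$ and $-tg$. Hence $\|d\|^2\le-t\langle g,d\rangle$, and smoothness of $f$ gives
$$0\le-\langle g,d\rangle\le2(f-f').$$
Each inner step decreases $L_w$ by at least $\frac\gamma2\|\nabla L_w(y_j)\|^2$. With convexity, this gives
$$\|y_{j+1}\|^2\le\|y_j\|^2-2\gamma\big(L_w(y_{j+1})-L_w(0)\big).$$
For $j<J$ we also have $L_w(y_{j+1})\ge L_w(y_J)\ge L_w(\theta)+\langle g,d\rangle$. Summing over $j$,
$$\|\theta'\|^2\le\|\theta\|^2-2t\big(L_w(\theta)-L_w(0)\big)+4t(f-f').$$
By unbiasedness,
$$\mathbb E\|\theta'\|^2\le\mathbb E\big[\|\theta\|^2-2tf'+2t(f-f')\big].$$
The risk is nonincreasing, so summing over phases gives $2tk\,\mathbb Ef_k\le R^2+2tf_0\le2R^2$.

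*Look-ahead rule.* Put
$$h(y)=L_w(\theta+y)-L_w(\theta)-\langle g,y\rangle,\qquad p_j=\nabla h(y_j-\theta),\qquad e_j=\theta-t_jg-y_j.$$
Then $e_0=0$ and $e_{j+1}=e_j+\gamma p_j$. The function $h$ is convex, nonnegative and $(1/\gamma)$-smooth, so $h(y_j-\theta)\ge\gamma\|p_j\|^2/2$. Therefore
$$\|e_{j+1}\|^2-\|e_j\|^2\le2\gamma\big(h(-t_jg)-h(y_j-\theta)\big)+\gamma^2\|p_j\|^2\le2\gamma\frac jJ\,h(-tg).$$
Write $e=e_J$. Summing and using (13), we obtain
$$\|e\|^2\le t\big(f(\theta-tg)-f+t\|g\|^2\big).\tag{14}$$

We bound the right side in two ways. Smoothness at $\theta$ gives $\|e\|^2\le t^3\|g\|^2/2$, so $\|e\|\le t\|g\|/2$. Since $d=-tg-e$,
$$f-f'\ge\tfrac12\big(\|g\|^2-\|d+g\|^2\big)\ge\tfrac t3\|g\|^2.\tag{15}$$
Smoothness at $\theta'$, followed by (3) for the pair $(\theta,\theta')$, gives
$$f(\theta-tg)-f+t\|g\|^2\le-t\langle g'-g,g\rangle-\tfrac12\|g'-g\|^2+\tfrac12\|e\|^2\le\tfrac t2\big(\|g\|^2-\|g'\|^2\big)+\tfrac12\|e\|^2.$$
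Inserting this in (14) yields
$$\|e\|^2\le\tfrac23t^2\big(\|g\|^2-\|g'\|^2\big).\tag{16}$$

We finish with a potential of the type used for GD in [17]:
$$V_k=\tfrac12\|\theta_k\|^2+ktf_k+\frac{k(k+1)}6t^2\|g_k\|^2.$$
Let $\eta_k=2/((k+1)(k+2))$. By (3), $\frac12\|\theta-tg\|^2\le\frac12\|\theta\|^2-tf$. Young's inequality and (16) then give
$$\frac{\|\theta'\|^2}{2(1+\eta_k)}\le\tfrac12\|\theta\|^2-tf+\frac{(k+1)(k+2)}6t^2\big(\|g\|^2-\|g'\|^2\big).$$
Combining this with $(k+1)t$ times (15) gives $V_{k+1}\le(1+\eta_k)V_k$. Since $\prod_{k\ge0}(1+\eta_k)\le2\exp(1)<6$, we conclude that $ktf_k\le3R^2$. ∎

A smooth version of the Huber example in [15] shows that no rule improves on this order.

**Proposition 6.** *Let $t_*=\gamma J$ for the fixed-length version, and let $t_*=\min\{\gamma J,2/c\}$ with the control statistic. For every $k$ and $R>0$ there is a one-dimensional instance on which every rule has*
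$$f(\theta_k)-f^\star\ge\frac{R^2}{4(kt_*+1/c)}.$$

*Proof.* Let all losses equal $f(\theta)=\frac{s^2}c\log\cosh(c\theta/s)$, and start at $\theta_0=R$. The derivative is bounded by $s$, and $f(\theta)\ge s|\theta|-s^2/c$. A phase moves by at most $\gamma Js$. With the control statistic it also moves by at most $2s/c$, because $\Delta_\tau\le0$. Hence $f(\theta_k)\ge s\big(R-(kt_*+1/c)s\big)$. Take $s=R/(2(kt_*+1/c))$. ∎

## 6 Summary

For smooth convex losses with $\gamma\ell\le1$, $J\ge2$ and $\gamma cJ\le1/2$, all deterministic local rules whose number of atoms is independent of $N$ have the same dimension-free worst-case exponent. It is the number $\alpha<1$ in (2). Extra atoms, higher derivatives and memory do not change it. With phases of fixed length, unbiased randomization or one look-ahead value per loss gives exponent $1$, which is optimal.

We have not determined the exact exponent for $\gamma cJ>1/2$. It also remains open whether the two rules of Section 5 keep their rate when the control statistic can end phases early.
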